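# The Price of Linearity for Data-aware Near-Isometric Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADAGIO embedding of Błasiok and Tsourakakis keeps a few data-dependent coordinates and randomly projects the rest. We ask how it compares with the best embedding of the same dataset, linear or not. Suppose that some map into $\mathbb R^k$ preserves all inner products of $n$ points up to a given additive error. We show that ADAGIO, with a subspace computed in polynomial time, attains the same error in

$$O\big(\min\{k\log n,\ k^{3/2}\log^5(2k)+\sqrt k\log n\}\big)$$

dimensions, however small that error is. For $\sqrt{\log n}\le k\le n^{1/50}$ we prove a lower bound for all linear maps that matches this up to the factor $\log^5(2k)$. For multiplicative distortion on data of aspect ratio $\Phi$, the worst-case ratio between the optimal linear and nonlinear dimensions is $\Theta(\Phi^4\log n)$, and ADAGIO achieves it.

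## 1 Introduction

Linear embeddings are easy to store and to apply to new data. The basic guarantee for them does not depend on the dataset at all.

**Theorem 1 (Johnson–Lindenstrauss [2]).** *For $0<\varepsilon<1/2$, every set of $n$ Euclidean points has a linear embedding into $O(\varepsilon^{-2}\log n)$ dimensions with distortion at most $\varepsilon$.*

We use two measures of quality for a map $f$ on a finite set $T\subset\mathbb R^d$:

$$\operatorname{distortion}(f)=\max_{x\ne y}\Big|\frac{\|f(x)-f(y)\|}{\|x-y\|}-1\Big|,\qquad \operatorname{err}(f)=\max_{x,y}\big|\langle f(x),f(y)\rangle-\langle x,y\rangle\big|.$$

The second maximum includes $x=y$.

A particular dataset may need far fewer dimensions than Theorem 1 uses. NuMax [3] looks for such an embedding by convex optimization. Błasiok and Tsourakakis [1] proposed a much faster method, ADAGIO, which is the map

$$\Pi x=(Px,\ SQx),\qquad Q=I-P^TP. \tag{1}$$

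Here $P$ has orthonormal rows and $S$ is a normalized random sign matrix. They proved that $O(\varepsilon^{-2}\log n)$ random rows multiply the distortion of $P$ by $\varepsilon$.

This compares $\Pi$ only with $P$. It leaves open whether an embedding of a different kind could be far shorter. If a dataset embeds well into $\mathbb R^k$ by *any* map, how many dimensions does (1) need? Could another linear method give a better guarantee?

**Contributions.** Logarithms are to base 2, and $n\ge2$. Put

$$R(k,n)=\min\{k\log n,\ k^{3/2}\log^5(2k)+\sqrt k\log n\}.$$

- With a suitable $P$, ADAGIO in $O(R(k,n))$ dimensions has error no larger than that of any map into $\mathbb R^k$ (Theorem 2). The bound involves neither the accuracy nor $d$. The $O(k\log n)$ guarantee takes about as long to achieve as multiplying the data by a dense projection matrix.
- For distortion, $O(\Phi^4R(k,n))$ dimensions suffice. Here the aspect ratio $\Phi$ is the largest distance divided by the smallest. Against embeddings that preserve angles, the factor $\Phi^4$ disappears (Corollary 1).
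- No linear method improves the bounds for error or distortion, apart from the factor $\log^5(2k)$ (Theorem 3).

For inner products, the answer has three regimes.

| Dimension $k$ of the competing map | Worst-case dimension needed by a linear map |
|---|---|
| $\log^2n\le k\le n^{1/50}$ | $\Theta(k\log n)$ |
| $\log n/(\log\log n)^5\le k\le\log^2n$ | between $\Omega(k^{3/2})$ and $O(k^{3/2}\log^5k)$ |
| $\sqrt{\log n}\le k\le\log n/(\log\log n)^5$ | $\Theta(\sqrt k\log n)$ |

**Roadmap.** Section 2 discusses earlier work and the tools we borrow. Section 3 gives the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 lists open problems. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Related Work

**Random projections.** The worst case over all $n$-point sets is understood, through the lower bounds of Larsen and Nelson [4, 5] and Alon and Klartag [6], and the recent upper bound of Jain [7]. These results do not compare an embedding with the optimum for the given set. Treating a subspace exactly and sketching its complement is also the idea behind the trace estimator Hutch++ [8].

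The Gaussian width of a bounded set $V$ is $w(V)=\mathbb E\sup_{v\in V}|\langle g,v\rangle|$, where $g$ is a standard Gaussian vector. We use two standard facts.

- If $V$ has $n$ points of norm at most $\rho$, then $w(V)\le C\rho\sqrt{\log n}$.
- If $\|Av\|\le\|Bv\|$ for all vectors $v$, then $w(AV)\le w(BV)$, by the Sudakov–Fernique inequality.

Width controls the random part of (1).

**Lemma 1 (Liaw, Mehrabian, Plan and Vershynin [9]).** *Let $S$ have $m$ rows and independent uniform entries in $\{\pm m^{-1/2}\}$. For every bounded set $V$,*

$$\mathbb E\sup_{v\in V}\big|\|Sv\|-\|v\|\big|\le Cw(V)/\sqrt m.$$

**Entrywise low-rank approximation.** Let $G$ be the Gram matrix of $T$, and define

$$e_k(T)=\min_{\operatorname{rank}L\le k}\ \max_{i,j}|G_{ij}-L_{ij}|.$$

Every map $f:T\to\mathbb R^k$ has $\operatorname{err}(f)\ge e_k(T)$. Random projections bound $e_k$ in terms of the largest entry of $G$ [10]. For sign matrices they determine approximate rank up to a polynomial [11]. For general matrices, Woodruff and Yasuda [12] select $O(k\log n)$ columns and come within a factor $O(\sqrt k)$ of the best rank-$k$ error.

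Error bounds for submatrices of maximal volume are due to Goreinov and Tyrtyshnikov [13]. Oversampled versions appear in [14] and, for positive semidefinite matrices, in [15]. Lemma 2 below is a variant of these bounds. Its algorithm uses the greedy start analysed in [16] and exchanges like those of [17].

**Entropy and width.** Milman and Pisier bounded the width that remains after removing a subspace in terms of volume and entropy numbers; see [18, Chapter 9]. Those bounds sum over all small scales, whereas we control entropy at only one scale. Milman and Szarek [19] bounded the local width of a convex hull using one scale. Lemma 3 combines the ideas of these two results with the polynomial argument used to bound $K$-convexity constants [18, Chapter 2]. We give a direct proof.

## 3 Proposed Method

Algorithm 1 splits its budget evenly between $P$ and $S$, as the implementation in [1] does. Only the choice of $P$ changes. The first stage makes the residuals short, and the second makes their Gaussian width small.

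> **Algorithm 1.** Input: a set $T$ of $n$ points and a target dimension $r\ge8$.
>
> 1. Let $s=\lfloor r/4\rfloor$. If $\dim\operatorname{span}T\le s$, return an isometry on this span. Otherwise build a set $B$ of $s$ points, each time adding the point of $T$ farthest from $\operatorname{span}B$. Then repeat the following.
>    - Let $x\in T$ be farthest from $\operatorname{span}B$, at distance $\rho$. Put $B^+=B\cup\{x\}$.
>    - If some $y\in B^+$ is at distance less than $\rho/\sqrt2$ from the span of $B^+\setminus\{y\}$, replace $B$ by $B^+\setminus\{y\}$. Otherwise end the loop.
> 2. Let $T_1$ be the projection of $T$ onto $(\operatorname{span}B)^\perp$. Within $\operatorname{span}T_1$, approximately minimize $w(MT_1)$ subject to $0\preceq M\preceq I$ and $\operatorname{tr}(I-M)\le r/8$.
> 3. Let the rows of $P$ be an orthonormal basis for the span of $B$ and the eigenvectors of $M$ with eigenvalue below $1/2$. Return (1), where $S$ has $\lceil r/2\rceil$ rows.

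At most $r/4$ eigenvalues of $M$ are below $1/2$, so the output has at most $r$ coordinates.

**Theorem 2.** *Algorithm 1 can be implemented in randomized polynomial time. For every $k\ge1$ with $r\ge C\,R(k,n)$, its output satisfies, with probability at least $0.99$,*

$$\operatorname{err}(\Pi)\le C\sqrt{\frac{R(k,n)}{r}}\;e_k(T).$$

*If Step 2 is replaced by $M=I$, the same statement holds with $k\log n$ in place of $R(k,n)$, and the algorithm uses $O(ndr\log r)$ arithmetic operations.*

The algorithm is not told $k$ or $e_k(T)$. We prove the theorem after two lemmas.

**Making the residuals short.** Long residuals yield a well-conditioned part of the Gram matrix, which no low-rank matrix can approximate.

**Lemma 2.** *Step 1 takes $O(nds\log s)$ operations. When it ends, $\rho^2\le7\sqrt k\,e_k(T)$ for every $k$ with $1\le k\le s/4$.*

*Proof.* Let $H$ be the Gram matrix of any $4k$ points of the final set $B^+$. A diagonal entry of $H^{-1}$ is the inverse squared distance from one of these points to the span of the others. The stopping rule therefore gives $\operatorname{tr}H^{-1}\le8k/\rho^2$. Hence the $3k$ smallest eigenvalues of $H$ have harmonic mean at least $3\rho^2/8$.

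The matrix $H$ is within Frobenius distance $4k\,e_k(T)$ of a matrix of rank at most $k$. By the Eckart–Young theorem, the same $3k$ eigenvalues have quadratic mean at most $4\sqrt{k/3}\,e_k(T)$. Comparing the two means proves the bound on $\rho$.

For the running time, let $\rho_1\ge\dots\ge\rho_s$ be the distances found in the greedy phase, with Gram–Schmidt directions $b_1,\dots,b_s$. Let $\Lambda$ scale $b_i$ by $\rho_i$ for $i<s$, and scale the orthogonal complement of these vectors by $\rho_s$. The greedy rule gives $\|\Lambda^{-1}x\|\le\sqrt s$ for all $x\in T$. So any $s$ points span a parallelepiped of volume at most $s^{s/2}\prod_i\rho_i$. The initial volume is $\prod_i\rho_i$, and each exchange multiplies it by more than $\sqrt2$. Thus there are at most $s\log s$ exchanges.

Maintain the residuals of all points and the dual basis of the current set. The distances tested in the loop are the inverse norms of the dual vectors. Inserting or deleting a point is a rank-one update and costs $O(nd)$. ∎

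**Making the residuals narrow.** Lemma 2 gives $w(T_1)^2\le C\sqrt k\,e_k(T)\log n$. The next lemma removes a further subspace, after which the width depends only logarithmically on the radius.

**Lemma 3.** *Let $K\subset\mathbb R^d$ be an origin-symmetric convex set whose points have norm at most $\rho$. Let $\mathcal N=-\mathcal N\subset K$ have at most $e^h$ points, where $h\ge1$, and suppose every point of $K$ is within distance $\tau>0$ of $\mathcal N$. Let $J\ge1$ be an integer with $2^J\ge\rho/\tau$. Then there is an orthogonal projection $Q_0$ such that*

$$\dim\ker Q_0\le Ch,\qquad w(Q_0\mathcal N)\le CJ^2\tau\sqrt h.$$

*Proof.* Set $\lambda=J^2\tau/\sqrt h$. Among invertible matrices $M$ of operator norm at most 1, choose one that minimizes

$$w(M\mathcal N)-\lambda\ln|\det M|.$$

A minimizer exists because the objective tends to infinity as $\det M\to0$. Write $\omega=w(M\mathcal N)$.

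*Optimality conditions.* Let $y(g)$ be the almost surely unique point of $M\mathcal N$ that maximizes $\langle g,\cdot\rangle$. Put $A=\mathbb E[y(g)g^T]$. By Gaussian integration by parts, $A$ is the Hessian at $0$ of the convex function $v\mapsto\mathbb E\max_{u\in M\mathcal N}\langle g+v,u\rangle$. So $A$ is symmetric positive semidefinite. Also $\operatorname{tr}A=\omega$.

For a unit vector $\theta$, replace $M$ by $(I+t\theta\theta^T)M$. The derivative of the objective at $t=0$ is $\theta^TA\theta-\lambda$. Small negative $t$ is always feasible, so $A\preceq\lambda I$. Hence

$$\|A\|_F^2\le\lambda\omega. \tag{2}$$

If $\theta$ is an eigenvector of $MM^T$ with eigenvalue below 1, then small positive $t$ is also feasible, and $\theta^TA\theta=\lambda$. Thus at most $\omega/\lambda$ singular values of $M$ are below 1.

Let $Q_0$ project onto $\ker(I-M^TM)$. Then $\|Q_0v\|\le\|Mv\|$ for all $v$, so

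$$\dim\ker Q_0\le\omega/\lambda,\qquad w(Q_0\mathcal N)\le\omega.$$

It remains to prove $\omega\le CJ^2\tau\sqrt h$.

*Shortening the maximizer.* By Bernstein's inequality, every polynomial $p$ of degree at most $J$ satisfies $|p'(0)|\le2J\max_{|t|\le1/2}|p(t)|$. By Hahn–Banach, there is a signed measure $\alpha$ on $[-1/2,1/2]$, of total variation at most $2J$, with $\int p\,d\alpha=p'(0)$ for all such $p$. With $g'$ an independent standard Gaussian, define

$$z(g)=\frac1{2J}\int\mathbb E_{g'}\,y\big(tg+\sqrt{1-t^2}\,g'\big)\,d\alpha(t).$$

By symmetry, $z(g)\in\operatorname{conv}(M\mathcal N)$.

Write $y=\sum_{l\ge0}y_l$ for the orthogonal decomposition by Hermite degree, so that $y_1(g)=Ag$. The inner expectation multiplies $y_l$ by $t^l$. Therefore

$$z(g)=\frac{Ag}{2J}+\sum_{l>J}a_ly_l(g),\qquad |a_l|\le2^{-l}.$$

Using (2) and $\mathbb E\|y\|^2\le\rho^2\le4^J\tau^2$, we obtain

$$\mathbb E\langle g,z\rangle=\frac{\omega}{2J},\qquad \mathbb E\|z\|^2\le\frac{\lambda\omega}{4J^2}+\tau^2.$$

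Given $g$, draw $4^J$ independent points from a distribution on $M\mathcal N$ with mean $z(g)$. Their average $\bar z$ has conditional variance at most $4^{-J}\rho^2\le\tau^2$. Hence

$$\mathbb E\langle g,\bar z\rangle=\frac{\omega}{2J},\qquad \mathbb E\|\bar z\|^2\le\frac{\lambda\omega}{4J^2}+2\tau^2. \tag{3}$$

*Rounding the average.* For each pair $u,v\in M\mathcal N$, fix a point $u*v\in M\mathcal N$ within distance $\tau$ of $(u+v)/2$. Such a point exists because $K$ is convex and $M$ is a contraction. The set $\mathcal D$ of rounding errors $(u+v)/2-u*v$ has at most $e^{2h}$ elements, each of norm at most $\tau$.

Merge the $4^J$ samples with $*$ along a complete binary tree. At each level the average of the labels changes by an element of $\operatorname{conv}\mathcal D$. So

$$\bar z=u+d_1+\dots+d_{2J},\qquad u\in M\mathcal N,\quad d_i\in\operatorname{conv}\mathcal D.$$

Let $\xi$ be the maximum of $|\langle g,v\rangle|/\|v\|$ over the nonzero vectors of the fixed set $M\mathcal N\cup\mathcal D$. Then $\mathbb E\xi^2\le Ch$, and

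$$\langle g,\bar z\rangle\le\xi(\|u\|+2J\tau)\le\xi(\|\bar z\|+4J\tau).$$

By Cauchy–Schwarz and (3),

$$\omega\le C\sqrt{h\lambda\omega}+CJ^2\tau\sqrt h.$$

The first term is at most $\omega/2+Ch\lambda$. Since $h\lambda=J^2\tau\sqrt h$, the proof is complete. ∎

**Padding.** We now combine the two lemmas.

*Proof of Theorem 2.* We may assume that Step 1 does not return an isometry. Since $R(k,n)\ge k$, we have $4k\le s<n$. Write $\epsilon=e_k(T)$. Lemma 2 gives $0<\rho^2\le7\sqrt k\,\epsilon$. All points of $QT$ have norm at most $\rho$. We claim that, with probability at least $0.995$,

$$w(QT)^2\le C\epsilon\,R(k,n)/\sqrt k. \tag{4}$$

We always have $w(QT)^2\le C\rho^2\log n\le C\epsilon\sqrt k\log n$, even when $M=I$. It remains to prove (4) when the second expression in $R(k,n)$ is the smaller one.

Let $L$ attain $e_k(T)$. Let $X$ have as its columns the $n$ residuals from Step 1. Since $X^TX\preceq G$, every $v\in\ker L$ satisfies

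$$\|Xv\|^2\le v^TGv=v^T(G-L)v\le\epsilon\|v\|_1^2.$$

Put $K=\{Xz:\|z\|_1\le1\}$ and $\delta=1/(3k^{1/4})$, so that $\delta\rho\le\sqrt\epsilon$. The normed space $\ell_1^n/\ker L$ has dimension at most $k$. Its unit ball therefore has a $\delta$-net of size at most $(3/\delta)^k$. Choose representatives of the net in the unit ball of $\ell_1^n$.

Every $z$ with $\|z\|_1\le1$ can be written as $z'+v+\zeta$, where $z'$ is a representative, $v\in\ker L$ and $\|\zeta\|_1\le\delta$. Then $\|v\|_1\le3$, and

$$\|Xz-Xz'\|\le3\sqrt\epsilon+\delta\rho\le4\sqrt\epsilon.$$

Apply Lemma 3 to the points $\pm Xz'$, with $\tau=4\sqrt\epsilon$, $h=O(k\log2k)$ and $J=O(\log2k)$. Each of the $n$ residuals is within distance $\tau$ of one of these points. Hence

$$w(Q_0T_1)\le C\sqrt\epsilon\,\big(\sqrt k\log^{5/2}(2k)+\sqrt{\log n}\big). \tag{5}$$

Moreover $\dim\ker Q_0\le Ck\log2k\le r/8$, so $Q_0$ is feasible in Step 2.

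The objective of Step 2 is convex. Its feasible set has Frobenius diameter at most $\sqrt n$, and one Gaussian sample gives an unbiased subgradient with mean squared norm at most $n\rho^2$. After $N$ steps, projected stochastic subgradient descent with averaging has expected excess objective $O(n\rho/\sqrt N)$ [20]. Take $N=n^3$, so that the excess is $O(\rho/\sqrt n)=O(\sqrt\epsilon)$. Step 3 gives $\|Qv\|\le2\|Mv\|$ on $\operatorname{span}T_1$, and hence $w(QT)\le2w(MT_1)$. Now (5) and Markov's inequality prove (4).

Finally, apply Lemma 1 to $V=\{Qx\pm Qy:x,y\in T\}$. With probability at least $0.995$, the matrix $S$ changes each norm in $V$ by at most $\Delta=Cw(QT)/\sqrt r$. We have

$$\langle\Pi x,\Pi y\rangle-\langle x,y\rangle=\langle SQx,SQy\rangle-\langle Qx,Qy\rangle.$$

By polarization and (4),

$$\operatorname{err}(\Pi)\le2\rho\Delta+\Delta^2\le C\epsilon\Big(\sqrt{R(k,n)/r}+R(k,n)/r\Big).$$

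The first term dominates because $r\ge R(k,n)$. Without Step 2, the running time follows from Lemma 2. ∎

**Distances and angles.** Theorem 2 gives two guarantees for distortion.

**Corollary 1.** *Let $0<\varepsilon<1$ and $0<\delta\le1$. In each case below, we can construct in polynomial time a map of the form (1) whose distortion is at most $\delta\varepsilon$ with probability at least $0.99$.*

*(a) If $T$ has aspect ratio $\Phi$ and some map into $\mathbb R^k$ has distortion at most $\varepsilon$, then $O(\Phi^4R(k,n)/\delta^2)$ dimensions suffice.*

*(b) If some injective map into $\mathbb R^k$ changes the cosine of the angle between any two differences of data points by at most $\varepsilon$, then $O(R(k,n)/\delta^2)$ dimensions suffice.*

*Proof.* (a) Let $f$ be the given map. Scale and translate so that distances lie in $[1,\Phi]$, $0\in T$ and $f(0)=0$. Squared distances change by at most $3\varepsilon\Phi^2$, so polarization gives $e_k(T)\le5\varepsilon\Phi^2$. Since distances are at least 1, every map $\Pi$ has distortion at most $4\operatorname{err}(\Pi)$. Apply Theorem 2.

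(b) Let $T'$ be the set of unit vectors $(x-y)/\|x-y\|$. The cosines after embedding form a matrix of rank at most $k$, so $e_k(T')\le\varepsilon$. Apply Theorem 2 to $T'$, which has at most $n^2$ points. The distortion of a linear map on $T$ is at most its error on $T'$. ∎

**Why PCA does not suffice.** Theorem 2 fails if $P$ consists of the top principal components. Let $u_1,\dots,u_{r+2}$ be the standard basis, and put $v=(u_{r+1}+u_{r+2})/\sqrt2$. Let $T$ contain $\pm v$ and the points $\pm a u_i$, for $i\le r$ and $5r$ distinct values $a\in[1/(2\sqrt r),1/\sqrt r]$. Then $n=10r^2+2$, and projection onto the line through $v$ has error at most $1/r$.

Each of $u_1,\dots,u_r$ carries more variance than $v$. With at most $r$ coordinates, PCA therefore leaves $v$ entirely to $S$. If $S$ has $m\le r$ rows, then $\|Sv\|^2$ is distributed as $\frac2m\operatorname{Bin}(m,\frac12)$. So the error is $\Omega(r^{-1/2})$ with constant probability.

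## 4 Lower Bounds

Put $R_0=\min\{k\log n,\ k^{3/2}+\sqrt k\log n\}$.

**Theorem 3.** *Let $k$ be sufficiently large and $k^{50}\le n\le2^{k^2}$.*

*(a) There are a set of at most $n$ points and an $\varepsilon>0$ such that some map into $\mathbb R^k$ has error at most $\varepsilon$, while every linear map with error at most $\varepsilon$ needs $cR_0$ dimensions.*

*(b) Suppose also that $k\ge C\log n$ and $7\le\Phi\le k$. There are a set of at most $n$ points with aspect ratio at most $\Phi$ and an $\varepsilon\in(0,1)$ such that some map into $\mathbb R^k$ has distortion at most $\varepsilon$, while every linear map with distortion at most $\varepsilon$ needs $c\Phi^4R_0$ dimensions.*

### 4.1 The hard dataset

We take many randomly oriented cubes. As with the random vectors of [4], there are too many of them for a linear map to adapt to. A nonlinear map can reposition each cube separately. It places them on graphs of low-degree polynomials, a standard source of nearly orthogonal vectors [21].

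**Lemma 4.** *For $k,n$ as in Theorem 3, let $q\in[\sqrt k/4,\sqrt k/2]$ be prime. There are a set $T_0$ of at most $n/2$ vectors and a map $f_0:T_0\to\mathbb R^{q^2}$ with the following properties.*

1. *Every $x\in T_0$ has $q/2\le\|x\|^2\le3q$ and $\|f_0(x)\|=\|x\|$. Also $\operatorname{err}(f_0)\le C_1$, for an absolute constant $C_1\ge1$.*
2. *Let $k^{-2}\le\eta\le q/4$. If a linear map $\Pi$ into $\mathbb R^r$ satisfies $\big|\|\Pi x\|^2-\|x\|^2\big|\le\eta$ on $T_0$, then $r\ge cR_0/\eta^2$.*

*Proof.* Let $\ell=\lfloor\frac12\log n\rfloor$, and set

$$(t,\beta^2)=\begin{cases}\big(\min(\ell,q),\ \lfloor q/t\rfloor\big)&\text{if }\ell\le k,\\ (\ell,\ 1/\ell)&\text{if }\ell>k.\end{cases}$$

In the first case $q\beta^2t^2\ge q^2t/2$, and in the second $q\beta^2t^2=q\ell$. In both cases,

$$\beta^2t\le q,\qquad \sqrt q+\beta t\le k,\qquad q\beta^2t^2\ge cR_0. \tag{6}$$

Let $d=k^9$ and $N=k^{21}$. For each $b\le N$, draw a *block* of independent vectors $g_{b,0},\dots,g_{b,t}$ with distribution $N(0,I_d/d)$. Let $T_0$ consist of the points

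$$x_b=\sqrt q\,g_{b,0},\qquad x_{b,\sigma}=x_b+\beta\sum_{j=1}^t\sigma_jg_{b,j}\quad(\sigma\in\{\pm1\}^t).$$

There are $N(2^t+1)\le n/2$ of them.

By Gaussian concentration and a union bound, with probability at least $0.9$ the Gram matrix of all the $g_{b,j}$ is entrywise within $k^{-4}$ of the identity. Call an inner product *ideal* if it is computed as though the $g_{b,j}$ were orthonormal. By (6), the inner products in $T_0$ are then within $k^{-2}$ of their ideal values. The ideal squared norms lie in $[q,2q]$.

*The nonlinear map.* Identify the coordinates of $\mathbb R^{q^2}$ with $\mathbb F_q^2$. For large $k$ we have $q^{43}\ge2N$. Choose $2N$ distinct polynomials $p_b,p_b'$ over $\mathbb F_q$ of degree at most 42. Any two of their graphs share at most 42 points. Let $\tilde f(x_b)$ be the indicator vector of the graph of $p_b$.

If $\ell\le k$, choose disjoint subsets $\Gamma_{b,1},\dots,\Gamma_{b,t}$ of the graph of $p_b'$, each of size $\beta^2$, and put

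$$\tilde f(x_{b,\sigma})=\tilde f(x_b)+\sum_j\sigma_j\mathbf 1_{\Gamma_{b,j}}.$$

If $\ell>k$, put $\tilde f(x_{b,\sigma})=\tilde f(x_b)$. In this case the omitted part contributes at most $\beta^2t=1$ to any ideal inner product.

In both cases the inner products of the images are within $4\cdot42$ of the ideal ones. Rescale each $\tilde f(x)$ to have norm $\|x\|$, and call the result $f_0(x)$. The scale factors are $1+O(1/q)$ and the inner products are $O(q)$. This proves property 1.

*Linear maps.* Let $M$ be positive semidefinite of rank at most $r$. Say that a block $(g_0,\dots,g_t)$ *detects* $(M,r)$ if

$$g_0^TMg_0<\frac12\qquad\text{or}\qquad\sum_{j=1}^t|g_0^TMg_j|\ge\frac{t}{12\sqrt r}. \tag{7}$$

We first show that a random block detects a fixed pair with probability at least $1/4$. By Markov's inequality, with probability at least $1/2$ the projection of $g_0$ onto the range of $M$ has squared norm at most $2r/d$. Fix such a $g_0$, and suppose that $g_0^TMg_0\ge1/2$. Cauchy–Schwarz gives $\|Mg_0\|^2\ge d/(8r)$. So the numbers $g_0^TMg_j$ are independent centered Gaussians of variance at least $1/(8r)$. Each exceeds half its standard deviation in absolute value with probability above $1/2$. With probability at least $1/2$, at least $t/2$ of them do so, and the second alternative in (7) holds.

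We next treat all pairs at once. Whether a given block detects $(M,r)$ is determined by the signs of $2^t+1$ affine functions of $(M,r^{-1/2})\in\mathbb R^{d^2+1}$. Any $m$ affine functions on $\mathbb R^p$ have at most $(2m+1)^p$ sign patterns. So the VC dimension $\nu$ of the family of detection events satisfies

$$2^\nu\le\big(2\nu(2^t+1)+1\big)^{d^2+1}.$$

This gives $\nu=O(d^2(t+\log d))=O(k^{20})$. The $\varepsilon$-net theorem [22] says that, with probability at least $0.9$, a sample of size $O(\nu\log2\nu)$ meets every event of the family that has probability at least $1/4$. Our $N$ blocks suffice. Fix an outcome in which every pair is detected and the Gram matrix estimate also holds.

Now let $\Pi$ be as in property 2, put $M=\Pi^T\Pi$, and let block $b$ detect $(M,r)$. Since $\|\Pi x_b\|^2\ge q-2\eta\ge q/2$, the second alternative in (7) holds. Choose $\sigma_j$ to be the sign of $g_{b,0}^TMg_{b,j}$. The points $x_{b,\sigma}$ and $x_{b,-\sigma}$ have the same ideal norm, so

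$$4\eta\ge\|\Pi x_{b,\sigma}\|^2-\|\Pi x_{b,-\sigma}\|^2=4\sqrt q\,\beta\sum_j|g_{b,0}^TMg_{b,j}|\ge\frac{\sqrt q\,\beta t}{3\sqrt r}.$$

Together with (6), this proves property 2. ∎

### 4.2 Proof of Theorem 3

For (a), use $T_0$ and $\varepsilon=\eta=C_1$.

For (b), put $a=\Phi\sqrt q/4$. Apply Theorem 1 to a regular simplex to obtain points $c_x\in\mathbb R^{\lfloor k/2\rfloor}$, indexed by $x\in T_0$, with pairwise distances in $[a,2a]$. Let

$$T=\{(c_x,0),\ (c_x,x):x\in T_0\}.$$

All squared distances lie between $q/2$ and $4a^2+12q\le\Phi^2q/2$. So the aspect ratio is at most $\Phi$.

Map $(c_x,0)$ to $(c_x,0)$ and $(c_x,x)$ to $(c_x,f_0(x))$. This uses at most $k$ dimensions. The distance between the two points with the same index $x$ is preserved exactly. Every other squared distance is at least $a^2$ and changes by at most $2C_1$. Hence the distortion is at most

$$\varepsilon=\frac{32C_1}{\Phi^2q}<1.$$

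Each vector $(0,x)$ is a difference of two points of $T$. A linear map with distortion at most $\varepsilon$ therefore preserves its squared norm up to $\eta=9q\varepsilon=288C_1/\Phi^2$. For large $k$ this lies in $[k^{-2},q/4]$. Lemma 4 gives $r\ge c\Phi^4R_0$. ∎

## 5 Conclusion

**Summary.** On every dataset, an orthogonal projection padded with random coordinates preserves inner products as well as the best $k$-dimensional embedding, using $O(R(k,n))$ dimensions. In the range of Theorem 3, no linear method has a better worst-case guarantee of this kind, up to a polylogarithmic factor in the middle regime. The subspace must be chosen to control the longest residual, which PCA does not do.

**Open Problems.** Can the factor $\log^5(2k)$ be removed? Four of its logarithms come from Lemma 3 and the fifth from the size of the net. Can the full bound of Theorem 2 be attained in $O(ndr\operatorname{polylog}n)$ time? Our results are asymptotic, and we have not compared Step 1 with PCA experimentally.
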